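# A Kinetic Theory of Random Binary Games: Thermalization vs. Recurrence under Exponential Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In harmonic games, the continuous-time exponential weights dynamics conserve an energy and are Poincaré recurrent, so they appear to have no long-run outcome. We show that a class of large random games does have one. There are $N$ players with two actions each, and Gaussian interactions among groups of $p$ players. The initial profile is independent of the payoffs and bounded away from the boundary, and its limiting histogram is not concentrated at the uniform strategy. Suppose that the game is harmonic and that $p$ exceeds a threshold depending on this histogram. Then, as $N\to\infty$ and subsequently $t\to\infty$, the histogram of mixed strategies converges to a Beta law determined by the initial energy alone. This holds exactly at fixed $p$, without noise and far from statistical equilibrium. We also allow a potential component of any fixed weight. As $N\to\infty$ and subsequently $p\to\infty$, the histogram follows an explicit kinetic equation on an explicit clock. In this equation, every positive weight drives play toward pure strategies in time average.

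## 1. Introduction

Every finite game is the sum of a potential game and a harmonic game [5]. Legacci, Mertikopoulos and Pradelski [16] showed that this splitting also has a dynamic meaning. In harmonic games, the exponential weights (EW) dynamics preserve the Shahshahani volume, conserve an energy, and are Poincaré recurrent. They asked whether games can be arranged on a spectrum running from recurrence to convergence, and they left open the behavior of learning in mixtures of the two components.

Even at the harmonic end, recurrence predicts little. It says that play eventually returns, but not what an observer sees in the meantime. A gas in a box also preserves volume, conserves energy and is recurrent. Yet a gas is expected to *thermalize*: its velocity histogram should relax to a universal shape that remembers only the energy.

It is natural to ask whether learning does the same. Invariance of a measure cannot decide this, because a profile with the wrong histogram is exponentially atypical for the natural invariant measures. One has to follow a deterministic, nonlinear, conservative system far from statistical equilibrium, for arbitrarily long times.

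### Our contributions

We do this for games with $N$ players, two actions per player, and Gaussian interactions of order $p$. Initial profiles satisfy Assumption 1 below, and the limit $N\to\infty$ is always taken first.

1. *Harmonic games thermalize.* For every sufficiently large fixed $p$, the histogram of mixed strategies converges as $t\to\infty$ to the symmetric Beta law with the same energy. Across the population, current strategies become independent of initial ones (Theorem 1).
2. *One equation describes the spectrum.* For any fixed weight of the potential component, the histogram follows a nonlinear diffusion as $p\to\infty$ (Theorem 2).
3. *The harmonic end is singular.* In this diffusion, a positive amount of randomization persists if the potential weight is zero. Otherwise its time average up to time $\tau$ is $O(\tau^{-1/2})$ (Proposition 2).

### Related work

Recurrence was proved for zero-sum games with an interior equilibrium in [18, 22], and for harmonic games in [15, 16]. Other long-run behaviors arise when the dynamics are modified. Optimism gives convergence to Nash equilibrium [15], at a linear rate under a regularity condition [14], while external noise pushes play toward the boundary [6]. We study the unmodified dynamics.

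Kerner [11] proposed Gibbs statistics for conservative Lotka–Volterra systems. Dynamical mean-field theory has been applied, non-rigorously, to random replicator and learning dynamics [9, 20] and to antisymmetric Lotka–Volterra systems [21]. Our harmonic ensemble is a relative of Kraichnan's random coupling model [12].

Several of our tools are borrowed. The limit $N\to\infty$ uses the cavity method [19], and rigorous limits of this kind for spin glasses appear in [3, 4]. The simplification at large interaction order, including the $\operatorname{sech}^2$ profile of Lemma B.1, is familiar from formal work on the Sachdev–Ye–Kitaev model [8, 17]. Lemma D.3 is a version of the classical heat-bath representation [23].

Theorem 2 is a kinetic limit in the spirit of [7, 13], and it concerns bounded intervals of kinetic time. Theorem 1 goes further, since the interaction is held fixed while time tends to infinity. We know of no earlier proof of relaxation from far from statistical equilibrium for conservative learning dynamics.

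## 2. Preliminaries

### 2.1. Binary games and their decomposition

Each player $i\in\{1,\dots,N\}$ chooses an action $\alpha_i\in\{-1,1\}$. We identify a mixed strategy with its mean $x_i\in[-1,1]$ and write $x_S=\prod_{j\in S}x_j$. Up to strategic equivalence, payoffs have the form
$$u_i(\alpha)=\sum_{S\ni i}J_{i,S}\,\alpha_S .$$

The game is *potential* if $J_{i,S}$ does not depend on $i\in S$. It is *harmonic*, in the sense of [5, 16], if the gains from unilateral deviations sum to zero at every profile. This means that $\sum_{i\in S}J_{i,S}=0$ for every $S$. The decomposition of [5] thus splits each vector $(J_{i,S})_{i\in S}$ into its mean and its centered part.

### 2.2. A spectrum of random games

Fix $p\ge3$ and $\theta\ge0$, and put $k=p-1$. For $|S|=p$ and $i\in S$, let $g_{i,S}$ be independent standard Gaussians, and let $\bar g_S$ be their average over $i\in S$. Set
$$J_{i,S}\ \propto\ (g_{i,S}-\bar g_S)+\sqrt\theta\,\bar g_S ,$$
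and let all other coefficients vanish. The common factor only sets the unit of time, and we choose it so that $\operatorname{Var}J_{i,S}=k!/N^k$.

For $\theta=0$, this is the isotropic Gaussian law on harmonic games of order $p$. For $\theta=1$, the players' payoffs are independent. As $\theta$ ranges over $[0,\infty)$, we obtain all convex combinations of the two components except the purely potential one. Distinct coefficients of the same group have correlation $-\chi/k$, where
$$\chi=\frac{k(1-\theta)}{k+\theta}.$$

## 3. Learning via exponential weights

Let $y_i$ be half the difference between the scores of player $i$'s two actions. The dynamics are
$$\dot y_i=v_i(x):=\sum_{S\ni i}J_{i,S}\,x_{S\setminus\{i\}},\qquad x_i=\tanh y_i. \tag{EW}$$
The game is drawn once, and play is deterministic afterwards.

Put $H(y)=\log\cosh y$. In a harmonic game $\sum_ix_iv_i(x)=0$, so $\sum_iH(y_i)$ is conserved. Up to a factor, this is the constant of motion of [16]. The associated Gibbs laws are
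$$\pi_\beta(dy)\propto e^{-\beta H(y)}\,dy,\qquad\beta>0.$$
Under $\pi_\beta$, the probability $(1+x)/2$ of action $+1$ has law $\mathrm{Beta}(\beta/2,\beta/2)$, and $\mathbb E x^2=1/(1+\beta)$. The case $\beta=1$ is the normalized Shahshahani volume.

**Assumption 1.** The initial scores $y_i(0)$ are deterministic and lie in a fixed interval $[-B,B]$. As $N\to\infty$, their histogram converges weakly to a law $\rho\ne\delta_0$.

The energy per player is then $E_0=\int H\,d\rho>0$. The function $\beta\mapsto\int H\,d\pi_\beta$ decreases strictly from $\infty$ to $0$. From now on, $\beta$ denotes the unique solution of
$$\int H\,d\pi_\beta=E_0 .$$
We write $\operatorname{dist}$ for the bounded-Lipschitz distance between probability measures, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

## 4. The mean-field description of exponential weights

In a large game, a player feels a Gaussian field from the others, together with their delayed reaction to her own past play. This leads to the equation
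$$\dot y(t)=\xi(t)-\chi\int_0^tQ(t,s)^{k-1}R(t,s)\,x(s)\,ds,\qquad x=\tanh y. \tag{MF}$$
Here $y(0)\sim\rho$, and $\xi$ is an independent, continuous, centered Gaussian process with covariance $Q(t,s)^k$.

Let $G(t,s)$ be the derivative of $y(t)$ with respect to a jump of $y$ at time $s\le t$, with $\xi$, $Q$ and $R$ held fixed. The kernels $Q$ and $R$ must be continuous and satisfy
$$Q(t,s)=\mathbb E[x(t)x(s)],\qquad R(t,s)=\mathbb E[(1-x(t)^2)\,G(t,s)].$$

**Proposition 1.** *Under Assumption 1, (MF) has a solution on $[0,\infty)$, unique in law. As $N\to\infty$, the histogram of the pairs $(y_i(0),y_i(t))$ converges in probability to the law of $(y(0),y(t))$, locally uniformly in $t$. If $\theta=0$, then $\mathbb EH(y(t))=E_0$ for all $t$.*

The proof is in Appendix A. The proposition says nothing yet about long times, because the noise and the memory in (MF) are both generated by the unknown solution.

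## 5. Analysis and results

### 5.1. Thermalization in harmonic games

Our main result is the following.

**Theorem 1.** *Let $\theta=0$ and let Assumption 1 hold. There is $p_0=p_0(\rho)$ such that, for every fixed $p\ge p_0$,*
$$\lim_{t\to\infty}\ \lim_{N\to\infty}\ \mathbb E\operatorname{dist}\Big(\frac1N\sum_{i=1}^N\delta_{(y_i(0),\,y_i(t))},\ \rho\otimes\pi_\beta\Big)=0 .$$

For example, suppose that all players start from the same non-uniform interior strategy. Their strategies then spread out into a Beta distribution. The product form of the limit says that any positive fraction of the population, selected by its initial strategies, reaches the same distribution as everyone else.

The order of the limits reconciles this with [16]. For fixed $N$, almost every orbit keeps returning near its initial histogram. These returns are not seen on time scales that stay bounded as $N$ grows.

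The proof, completed in Appendix D, has three parts. First, the memory in (MF) is short, uniformly over all times. Second, a comparison argument brings the law of $y(t)$ close to $\pi_\beta$. Third, the defect $R-\beta Q$ obeys a feedback relation which energy conservation turns into a strict contraction. This last step makes the limit exact at finite $p$.

### 5.2. The harmonic–potential spectrum

For general $\theta$, the limiting object is the nonlinear diffusion
$$dY=\sqrt2\,dW-(1-\theta)\frac{1-q}{q}\tanh Y\,d\tau,\qquad q(\tau)=\mathbb E\tanh^2Y(\tau), \tag{KE}$$
where $Y(0)\sim\rho$ and $W$ is an independent Brownian motion.

To compare it with (EW), put $q_N=N^{-1}\sum_ix_i^2$ and $\gamma_N=N^{-1}\sum_i(1-x_i^2)^2$. Define $t_N(\tau)$ by
$$\int_0^{t_N(\tau)}\Big(\frac{2\,q_N(t)^p}{(p-1)\,\gamma_N(t)}\Big)^{1/2}dt=\tau .$$

**Theorem 2.** *Under Assumption 1, for every fixed $\theta\ge0$ and $\tau\ge0$,*
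$$\lim_{p\to\infty}\ \limsup_{N\to\infty}\ \mathbb E\operatorname{dist}\Big(\frac1N\sum_{i=1}^N\delta_{y_i(t_N(\tau))},\ \operatorname{Law}Y(\tau)\Big)=0 .$$
*The distance is counted as $2$ if the clock never reaches $\tau$.*

The quantity $1-q$ is the average variance of the players' actions, so it measures how much they randomize.

**Proposition 2.** *For $\rho$ as in Assumption 1, (KE) has a unique global solution, and*
$$\frac d{d\tau}\mathbb EH(Y)=\theta\,(1-q).$$
*If $\theta=0$, then $1-q(\tau)\ge e^{-2E_0}$ for all $\tau$. If $\theta>0$, then $\frac1\tau\int_0^\tau(1-q)=O(\tau^{-1/2})$ as $\tau\to\infty$.*

Thus a harmonic game generates both noise and a friction that exactly balances it. A potential component upsets the balance and heats the population. Both statements are proved in Appendix C.

## 6. Concluding remarks

In the harmonic games covered by Theorem 1, the constant of motion of [16] is the only feature of the initial histogram that survives in the long run.

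Our argument gives no explicit value of $p_0$, so it does not settle small interaction orders or pairwise zero-sum networks. For $\theta>0$, purification is established only in the kinetic limit, and it does not assert convergence to a Nash equilibrium. We also leave open the behavior at times that grow with $N$ at a prescribed rate.

## Appendix A. The mean-field limit

We prove Proposition 1. Fix $p$, $\theta$ and a time horizon. In this appendix, $X=O(\varepsilon_N)$ means that every moment of $|X|/\varepsilon_N$ is bounded, uniformly in $N$ and in the players and times involved. Vectors carry the Euclidean norm.

**Step 1: bounds on the field.** The field $v$ is given by a Gaussian tensor of order $k+1$ whose value on unit vectors has variance at most $CN^{-k}$. A net argument bounds its multilinear norm by $\Lambda N^{(1-k)/2}$, where $\Lambda$ has Gaussian tails uniformly in $N$.

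Fix a player $i$. For $j\ne i$, write $v_j=v_j^\circ+x_i\psi_j$, where $v^\circ$ collects the groups that do not contain $i$. The pair $(v_i,\psi)$ is independent of $v^\circ$ and does not involve $x_i$. It is given by tensors of order $k$ with the same norm bound. Hence, uniformly on the cube,
$$|v|=O(\sqrt N),\qquad \|Dv\|,\,|\nabla v_i|,\,|\psi|=O(1),\qquad \|D^2v\|,\,\|D^2v_i\|,\,\|D\psi\|=O(N^{-1/2}).$$
The field $v^\circ$ obeys the same bounds as $v$, and all Gronwall factors $e^{C\Lambda}$ are $O(1)$.

**Step 2: self-averaging.** Put
$$\Psi(t,s)=\frac{\partial x(t)}{\partial y(s)},\qquad Q_N(t,s)=\frac{x(t)\cdot x(s)}N,\qquad R_N(t,s)=\frac{\operatorname{tr}\Psi(t,s)}N .$$
Let $y^\circ$ be the trajectory of the players $j\neq i$ under $v^\circ$, and define $x^\circ,\Psi^\circ,Q^\circ,R^\circ$ accordingly.

Gronwall's inequality gives $|y_{-i}-y^\circ|=O(1)$. By Step 1, the Jacobians of the two vector fields along these trajectories, padded with zeros, differ by $O(1)$ in Hilbert–Schmidt norm. The same then holds for $\Psi$ and $\Psi^\circ$. Therefore $Q_N-Q^\circ$ and $R_N-R^\circ$ are $O(N^{-1/2})$.

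By Cauchy–Schwarz, moving the vector $(g_{j,S})$ at unit speed changes $v$ at bounded speed in Euclidean norm, and $Dv$ at bounded speed in Hilbert–Schmidt norm. The same computation shows that $Q_N$, $R_N$ and $N^{-1}\sum_jf(y_j(0),y_j(t))$, for Lipschitz $f$, have gradient $O(N^{-1/2})$ in $g$. By the Gaussian Poincaré inequality, their variances are at most $C/N$.

The means of $Q_N$ and $R_N$ are uniformly Lipschitz in time. Along a subsequence, they converge locally uniformly to kernels $Q$ and $R$.

**Step 3: the equation of one player.** Set
$$\zeta(t)=\int_0^t\frac{\partial y^\circ(t)}{\partial y^\circ(s)}\,\psi(x^\circ(s))\,x_i(s)\,ds .$$
Given $v^\circ$, the vectors $\nabla v_i(x^\circ(t))$ and $\psi(x^\circ(s))$ are jointly Gaussian, with covariance of operator norm at most $C/N$. Since $|x_i|\le1$, each coordinate of $\zeta$ is $O(N^{-1/2})$. In particular, $(\sum_j\zeta_j^4)^{1/2}=O(N^{-1/2})$.

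By Taylor's formula, $y^\circ+\zeta$ solves the equations of $y_{-i}$ up to an error $O(N^{-1/2})$. Hence $|y_{-i}-y^\circ-\zeta|=O(N^{-1/2})$. Expanding $v_i$ gives
$$\dot y_i(t)=v_i(x^\circ(t))+\int_0^t\Sigma(t,s)\,x_i(s)\,ds+O(N^{-1/2}), \tag{A.1}$$
where $\Sigma(t,s)=\nabla v_i(x^\circ(t))^\top\Psi^\circ(t,s)\,\psi(x^\circ(s))$.

Condition on $v^\circ$. The first term of (A.1) is then a centered Gaussian process with covariance $(Q^\circ)^k+O(1/N)$. The Gaussian bilinear form $\Sigma$ has variance $O(1/N)$. Counting groups shows that the covariance of $\partial_jv_i(x^\circ(t))$ and $\psi_l(x^\circ(s))$ is
$$-\frac\chi N(Q^\circ)^{k-1}+O(N^{-2})\quad\text{if }j=l,$$
$$-\frac{\chi(k-1)}{N^2}(Q^\circ)^{k-2}x^\circ_j(s)\,x^\circ_l(t)+O(N^{-3})\quad\text{if }j\ne l .$$
Since $\|\Psi^\circ\|=O(1)$, the terms with $j\ne l$ contribute $O(1/N)$ to the mean of $\Sigma$. Thus
$$\Sigma=-\chi(Q^\circ)^{k-1}R^\circ+O(N^{-1/2}).$$

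**Step 4: passage to the limit.** The time integral of $v_i(x^\circ)$ is tight, and it converges in law to that of a Gaussian process $\xi$ with covariance $Q^k$. This process has a continuous version because $Q$ is locally Lipschitz. Solutions of (A.1) depend continuously on the integrated forcing and on the kernel. So, uniformly in $i$, the law of $y_i$ approaches that of (MF) started at $y_i(0)$. Averaging over $i$ gives $Q(t,s)=\mathbb E[x(t)x(s)]$.

Now add a jump $h$ to $y_i$ at time $s$. Step 3 used only $|x_i|\le1$, so the same convergence holds for each $h$. In both systems, the second derivative in $h$ is $O(1)$. The first derivatives of the means at $h=0$ therefore converge, and averaging over $i$ gives the required formula for $R$.

Convergence of the histograms follows from Step 2. It is locally uniform because $|\dot y|=O(\sqrt N)$. Energy conservation passes to the limit because $H$ is Lipschitz and $y_i(t)=O(1)$.

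**Step 5: uniqueness.** Take two solutions and any coupling of $x$ and $x'$. Put
$$d(t)=\sup_{s\le t}\|x(s)-x'(s)\|_2+\sup_{r\le s\le t}|R-R'|(s,r).$$
By the Schur product theorem, we can make $\xi$ and $\xi'$ jointly Gaussian with cross-covariance $(\mathbb E[x(t)x'(s)])^k$. Then
$$\|\xi(t)-\xi'(t)\|_2=\|x(t)^{\otimes k}-x'(t)^{\otimes k}\|_2\le k\,d(t).$$
Solve both equations with these noises and a common $y(0)$. Gronwall's inequality, applied to $y$ and to $G$, shows that the new coupling satisfies $d_{\rm new}(t)\le C\int_0^td$. Iterating proves that the two laws coincide. Hence the whole sequence converges. ∎

## Appendix B. Short memory

Throughout, $y$ solves (MF). Define
$$q(t)=Q(t,t),\qquad\gamma(t)=\mathbb E(1-x(t)^2)^2,\qquad a=\sqrt{2q/\gamma},\qquad b=\frac{1-q}q,$$
$$c(t,s)=\frac{Q(t,s)}{\sqrt{q(t)q(s)}},\qquad w(t,s)=\frac{k\,c(t,s)^{k-1}}{\sqrt{q(t)q(s)}} .$$
Note that $\gamma\le1-q$ and $|c|\le1$.

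Up to the first zero of $q$, we pass to a new clock running at speed $k^{-1/2}q^{k/2}$, and we keep the same letters. *All times below refer to this clock.* Equation (MF) becomes
$$\dot y=\xi-\chi\int_0^tM(t,s)\,x(s)\,ds,\qquad M=wR,\qquad K:=\operatorname{Cov}\xi=wQ=kc^k. \tag{B.1}$$
We also use a reference process driven by the same noise:
$$\dot y^*=\xi-\beta\int_0^tK(t,s)\,x^*(s)\,ds,\qquad x^*=\tanh y^*. \tag{B.2}$$
Its initial value $y^*(0)\sim\pi_\beta$ is independent of $(y(0),\xi)$.

Write $u=|t-s|$, $Z(s,t)=\int_s^t\xi$ and $V(s,t)=\mathbb EZ(s,t)^2$. Given $\mu,\nu>0$, put $L=1+2\sqrt{2/\nu}$ and consider the hypothesis
$$q\ge\mu\ \text{ and }\ \gamma\ge\nu\ \text{ on }[0,T],\qquad\sup_{t\le T}\int_0^Tk\,|c(t,s)|^{k-1}e^{\sqrt k\,u}\,ds\le L. \tag{$\mathrm H_T$}$$

Positive constants $C,\eta$ may change from line to line. They depend on $\theta,\rho,\mu,\nu$, but *not on $k$ or $T$*. We take $k$ large in terms of the same data. The symbol $o(1)$ refers to $k\to\infty$, uniformly in $T$ and in all times.

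**Lemma B.1.** *Under $(\mathrm H_T)$, there is a constant $u_0>0$ such that the following hold on $[0,T]$.*

*(a) $|G(t,s)|\le e^{Cu}$, $\ |G(t,s)-1|\le Cue^{Cu}$, and $|y(t)-y(s)-Z(s,t)|\le Cu$.*

*(b) $\displaystyle\int_{u\le u_0}\big|kc(t,s)^{k-1}-k\operatorname{sech}^2(ku/a(t))\big|\,e^{\sqrt k\,u}\,ds=o(1)$.*

*(c) $|c(t,s)|\le1-\eta$ whenever $u\ge u_0$.*

*Proof.* (a) The response satisfies $G(s,s)=1$ and
$$\partial_tG(t,s)=-\chi\int_s^tM(t,r)(1-x(r)^2)\,G(r,s)\,dr .$$
Put $A=2(1+\theta)L/\mu$ and take $\sqrt k\ge A$. As long as $|R|\le2e^{Au}$, we have $|\chi|\int|M(t,r)|\,dr\le A$. This gives $|G|\le e^{Au}$, and hence $|R|\le e^{Au}$. By continuity, these bounds hold on all of $[0,T]$, and (a) follows.

(b) We have $V\le\min(ku^2,Lu)$. By (a), $\|y(t)-y(s)\|_2\le C\sqrt u$ for $u\le1$. So $q$, $\gamma$ and $a$ are uniformly $\frac12$-Hölder, and $c>0$ for $u\le u_0$ if $u_0$ is small.

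For a linear functional $Z$ of $\xi$, Gaussian integration by parts reads
$$\mathbb E[Zf(y(s))]=\mathbb E[f'(y(s))\,\partial_Zy(s)],\qquad\partial_Zy(s)=\int_0^sG(s,r)\,\mathbb E[\xi(r)Z]\,dr. \tag{B.3}$$
Take $Z=Z(s,t)$ with $s<t\le s+u_0$. Then $|\partial_Zy(s)|\le Cu$, by (a) and $(\mathrm H_T)$. With $\varphi=1-x(s)^2$, Taylor's formula and integration by parts give
$$\|x(t)-x(s)-\varphi Z\|_2\le Cu,\qquad|\mathbb E[x(s)\varphi Z]|\le Cu,\qquad|\mathbb E[\varphi^2Z^2]-\gamma(s)V|\le Cu\sqrt V .$$
The $L^2$ distance from $x(t)$ to the line spanned by $x(s)$ is therefore
$$\sqrt{q(t)(1-c^2)}=\sqrt{\gamma(s)V}+O(u). \tag{B.4}$$

In particular $1-c^2\le Cku^2$, so $K\ge k/2$ for $u\le\eta/k$. Since $K\ge0$ for $u\le u_0$, we get $V\ge\eta\min(ku^2,u)$ in that range. Inserting this in (B.4) yields
$$1-c^2=\frac{2V}{a(t)^2}\Big(1+O\big(k^{-1/2}+\sqrt u\big)\Big). \tag{B.5}$$
After decreasing $u_0$, it follows that
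$$c^{k-1}\le\exp\big(-\eta\min(k^2u^2,ku)\big)\qquad(u\le u_0). \tag{B.6}$$

Now put $\kappa(r,r')=c(t+r/k,\,t+r'/k)^k$, with $r,r'$ in a bounded range. By (B.5),
$$\kappa(r,r')=\exp\Big(-a(t)^{-2}\iint_{[r,r']^2}\kappa\Big)+o(1).$$
The function $\operatorname{sech}^2((r-r')/a(t))$ solves this equation without the error term. Let $\epsilon(d)$ be the largest difference between the two functions over $|r-r'|\le d$. Then $\epsilon(d)\le C'\int_0^d\epsilon+o(1)$, where $C'$ depends on the range. Hence $\epsilon=o(1)$. The bound (B.6) controls the tails, which proves (b).

(c) Decrease $u_0$ so that $G\ge1/2$ for $u\le u_0$. Let $s\le t-u_0$ and $Z=Z(t-u_0/2,t)$. By (B.3) and $(\mathrm H_T)$, we have $\mathbb E[x(s)Z]=o(1)$.

In the corresponding formula for $\mathbb E[x(t)Z]$, the times $r<t-u_0$ contribute $o(1)$. For the remaining times, $K\ge0$ and $R(t,r)\ge\nu/2$. Thus
$$\mathbb E[x(t)Z]\ge\tfrac\nu2V(t-u_0/2,t)-o(1)\ge\eta .$$
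Since $\|Z\|_2\le C$, the distance from $x(t)$ to the line spanned by $x(s)$ is bounded below. ∎

Because $a\le\sqrt{2/\nu}$, part (b) has the following consequence:
$$\text{the range }u\le u_0\text{ contributes at most }L-1+o(1)\text{ to the integral in }(\mathrm H_T). \tag{B.7}$$

Next we replace the memory by an instantaneous friction. For $F\in\{M,\beta K\}$ and a measurable function $0\le\varphi\le1$, define the propagator $U$ by
$$\partial_tU(t,s)=-\int_s^tF(t,r)\,\varphi(r)\,U(r,s)\,dr,\qquad U(s,s)=1 .$$

**Lemma B.2.** *Under $(\mathrm H_T)$, there is a deterministic function $\omega$, equal to $ab+o(1)$ if $F=M$ and to $\beta a+o(1)$ if $F=\beta K$, with the following properties.*

*(a) For every measurable $|z|\le1$ and every $t\le T$,*
$$\Big|\int_0^t\!\int_0^{t'}F(t',r)\,z(r)\,dr\,dt'-\int_0^t\omega z\Big|\le Ck^{-1/2}.$$

*(b) With $P(t,s)=\exp(-\int_s^t\omega\varphi)$,*
$$|U(t,s)/P(t,s)-1|\le Ck^{-1/2}(1+u)\,e^{Cu/\sqrt k}.$$

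*Proof.* For $r\le T-k^{-1/2}$, let $\omega(r)=\int_r^TF(t',r)\,dt'$. It has the stated value by Lemma B.1 and $R(r,r)=1-q(r)$. For larger $r$, set $\omega$ equal to $ab$ or $\beta a$. Then $(\mathrm H_T)$ gives
$$\Big|\omega(r)-\int_r^tF(t',r)\,dt'\Big|\le Ce^{-\sqrt k(t-r)/2}\qquad(r\le t\le T),$$
and (a) follows from Fubini's theorem.

For (b), let $m(t)=\sup_{s\le r\le t}|U(r,s)|/P(r,s)$. The same bound gives
$$U(t,s)=1-\int_s^t\omega\varphi\,U(\cdot,s)+\epsilon(t),\qquad|\epsilon(t)|\le Ck^{-1/2}m(t)P(t,s).$$
By variation of constants,
$$U(t,s)=P(t,s)+\epsilon(t)-\int_s^tP(t,r)\,\omega(r)\varphi(r)\epsilon(r)\,dr .$$
Hence $|U/P-1|\le Ck^{-1/2}\big(m(t)+\int_s^tm\big)$, and Gronwall's inequality concludes. ∎

**Lemma B.3.** *Let $k\to\infty$, and suppose that $(\mathrm H_{T_k})$ holds. Consider intervals of bounded length in $[0,T_k]$, with left endpoints $s_k$ such that $y(s_k)$ is tight. Along a subsequence, $y(s_k+\cdot)$ converges in law on these intervals to a solution of*
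$$dY=\sqrt{2a}\,dW-(1-\theta)\,ab\tanh Y\,dt. \tag{B.8}$$
*Here $a$ and $b$ are computed from the law of $Y(t)$, and $W$ is independent of $Y(0)$. Likewise, if $y^*(s_k)$ is tight, $y^*(s_k+\cdot)$ converges along a subsequence to a diffusion with the same function $a$ and with drift $-\beta a\tanh$.*

*Proof.* Along a subsequence, the shifted functions $q$ and $\gamma$ converge uniformly. The Gaussian process $Z(s_k,s_k+\cdot)$ is tight because $V\le Lu$. By Lemma B.1(b) and $(\mathrm H_T)$, its covariance converges to that of $\int\sqrt{2a}\,dW$.

Let $Z$ be a fixed linear combination of its increments. By $(\mathrm H_T)$, $\partial_Zy(s_k)=O(k^{-1/2})$. For $f$ bounded with bounded derivative, integration by parts shows that $\phi(\lambda)=\mathbb E[f(y(s_k))e^{i\lambda Z}]$ satisfies
$$\phi'(\lambda)=-\lambda\,\mathbb E[Z^2]\,\phi(\lambda)+o(1).$$
So the initial value and the noise are independent in the limit. Lemma B.2(a) and $\chi\to1-\theta$ identify the equation. The same proof applies to $y^*$, whose response satisfies $|G^*(t,s)|\le e^{\beta Lu}$. ∎

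## Appendix C. The kinetic equation

We use the following *comparison principle*. Suppose that $dY_j=\sqrt2\,dW-b_j(\tau)\tanh Y_j\,d\tau$ for $j=1,2$, with the same initial law and continuous coefficients $b_1\le b_2$. Then $|Y_1(\tau)|$ stochastically dominates $|Y_2(\tau)|$.

Indeed, $X=Y_j^2$ has the Lipschitz drift $2-2b_j\sqrt X\tanh\sqrt X$ and the $\frac12$-Hölder diffusion coefficient $2\sqrt{2X}$. For such equations driven by one Brownian motion, ordered drifts give ordered solutions [10, Proposition 5.2.18].

*Proof of Proposition 2.* The coefficients of (KE) are Lipschitz while $q$ is bounded away from zero, which gives local existence and uniqueness. By Itô's formula,
$$\frac d{d\tau}\mathbb EH(Y)=(1-q)-(1-\theta)(1-q)=\theta(1-q).$$
Since $H(y)\le y\tanh y$, every random variable $Y$ satisfies
$$(\mathbb EH(Y))^2\le\mathbb E[Y^2]\;\mathbb E[\tanh^2Y]. \tag{C.1}$$

If $\theta\le1$, then $\mathbb EY^2\le B^2+2\tau$. By (C.1), $q\ge E_0^2/(B^2+2\tau)$, so the solution is global. Moreover,
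$$\theta\int_0^\tau(1-q)\le\mathbb EH(Y(\tau))\le\sqrt{B^2+2\tau}.$$

If $\theta>1$, then $|Y|$ dominates $|Y(0)+\sqrt2W|$. This keeps $q$ away from zero and gives $1-q\le(\pi\tau)^{-1/2}$.

Finally, for $\theta=0$, Jensen's inequality gives $1-q=\mathbb Ee^{-2H(Y)}\ge e^{-2E_0}$. ∎

*Proof of Theorem 2.* The time change $d\tau=a\,dt$ turns (B.8) into (KE). Let $[0,T^*]$ correspond to $[0,\tau+1]$ for the solution of (KE). Choose $\mu=\nu$ so that this solution has $q,\gamma\ge2\mu$ on that interval.

Let $T_k\le T^*$ be the largest time for which $(\mathrm H_{T_k})$ holds. By (B.7) and Lemma B.1(c), the integral in this hypothesis is at most
$$L-1+o(1)+T^*k(1-\eta)^{k-1}e^{\sqrt k\,T^*}<L .$$
By Lemma B.3 and uniqueness for (KE), the law of $y(t)$ approaches that of (B.8) uniformly on $[0,T_k]$. So the inequalities for $q$ and $\gamma$ are also strict for large $k$. This forces $T_k=T^*$.

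The composition of the two clocks runs at speed $ak^{-1/2}q^{k/2}=(2q^p/(k\gamma))^{1/2}$. For each fixed large $k$, Proposition 1 shows that the empirical clock and histogram converge locally uniformly to their mean-field versions. Letting $k\to\infty$ proves the theorem. ∎

**Lemma C.1.** *Let $Y$ solve the equation in (KE) with $\theta=0$ for all $\tau\in\mathbb R$. Suppose that its second moments are bounded, that $q$ stays in a compact subset of $(0,1)$, and that $\mathbb EH(Y)=E_0$. Then $Y(\tau)\sim\pi_\beta$ for all $\tau$.*

*Proof.* Let $b_+$ be the supremum of $b=(1-q)/q$. Compare $Y$ with the diffusion of constant coefficient $b_+$, started from the law of $Y(-n)$ at time $-n$. That diffusion converges to $\pi_{b_+}$, uniformly over tight families of initial laws. Letting $n\to\infty$, we find that $|Y(\tau)|$ dominates $|Y_+|$ for every $\tau$, where $Y_+\sim\pi_{b_+}$.

Choose $\tau_n$ with $b(\tau_n)\to b_+$. Then
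$$\mathbb E\tanh^2Y(\tau_n)\to\frac1{1+b_+}=\mathbb E\tanh^2Y_+ .$$
Since $\tanh^2$ is strictly increasing on $[0,\infty)$, domination forces $|Y(\tau_n)|\to|Y_+|$ in law. By uniform integrability, $E_0=\int H\,d\pi_{b_+}$, so $b_+=\beta$.

The symmetric argument gives $\inf b=\beta$. Thus $b$ is constant, and starting from time $-n\to-\infty$ once more shows that $Y(\tau)\sim\pi_\beta$. ∎

## Appendix D. Proof of thermalization

Now let $\theta=0$, so that $\chi=1$. By energy conservation and Jensen's inequality, $\gamma=\mathbb Ee^{-4H(y)}\ge e^{-4E_0}$ at all times. We fix $\nu=e^{-4E_0}/2$, which also fixes $L$. The constant $\mu$ is chosen in Lemma D.2.

### D.1. Estimates for all times

**Lemma D.1.** *Assume $(\mathrm H_T)$. Let $y^1,y^2$ solve equations of the form $\dot y^j=\xi-\int_0^tF_j(t,s)\tanh y^j(s)\,ds$, with $F_j\in\{M,\beta K\}$. Suppose that each starts in $[-B,B]$ or has initial law $\pi_\beta$.*

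*(a) $\mathbb P(|y^j(t)|>z)\le Ce^{-\eta z}$. For the solution of (B.1), $\mathbb Ey(t)^2\le B_2$, where $B_2\geq B^2$ depends only on $B$ and $\nu$.*

*(b) If $\operatorname{sech}^2(\max_j|y^j|)\le\varphi\le1$, then the propagator of either kernel satisfies $\|U(t,s)\|_4\le Ce^{-\eta u}$.*

*Proof.* We drop the index $j$. The friction in Lemma B.2 is bounded below, say $\omega\tanh1\ge\omega_1>0$. For $F=M$ we have $ab\ge\sqrt{2\gamma}$, so $\omega_1$ can be chosen to depend only on $\nu$. By Lemma B.2(a), if $|y|\ge1$ throughout $[s,t]$, then
$$|y(t)|\le|y(s)|+|Z(s,t)|-\omega_1u+1. \tag{D.1}$$

(a) Applying (D.1) from the last visit to $[-1,1]$, or from time $0$, gives
$$|y(t)|\le|y(0)|+2+\sup_{s\le t}\big(|Z(s,t)|-\omega_1u\big).$$
Since $V\le Lu$, Dudley's bound shows that $\sup_{u\le n}|Z(s,t)|$ has mean $O(\sqrt{Ln})$. By Borell's inequality, it has Gaussian tails with variance $Ln$ (see [1] for both). Summing over $n\geq1$ at the levels $z+\omega_1(n-1)$ gives an exponential tail. Its constants depend only on $L$ and $\omega_1$.

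(b) Cut $[s,t]$ into $m=\lfloor u/\ell\rfloor$ blocks of length $\ell$ and a remainder, and put $\Lambda=\omega_1\ell$. Let $Y_n$ be the value of $|y|$ at the start of block $n$, and let $\zeta_n$ be the oscillation of $\int\xi$ on that block. By (D.1),
$$Y_{n+1}\le\max(Y_n-\Lambda,1)+\zeta_n+1 .$$
Summing over the blocks gives
$$\Lambda\,\#\{n:Y_n>\Lambda+1\}\le Y_1+\sum_n(\zeta_n+2).$$

The variable $\sum_n\zeta_n$ has mean at most $Cm\sqrt\ell$. It is a supremum of centered Gaussians of variance at most $Lm\ell$. Fix $\ell$ large. By Borell's inequality and (a), both $Y_1$ and $\sum_n(\zeta_n+2)$ are at most $\Lambda m/16$, outside an event of probability $Ce^{-\eta m}$.

Off this event, at least $3m/4$ blocks have $Y_n\le\Lambda+1$ and $\zeta_n\le\Lambda$. On these blocks $|y|\le2\Lambda+2$. At least half of the blocks are therefore good for both processes, so $\int_s^t\omega\varphi\ge\eta m$. Hence $\|P(t,s)\|_4\le Ce^{-\eta u}$, and Lemma B.2(b) gives the claim. ∎

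**Lemma D.2.** *Set $\mu=E_0^2/(2B_2)$. For large $k$, the new clock covers $[0,\infty)$ and $(\mathrm H_T)$ holds for every $T$. Moreover,*
$$\limsup_{t\to\infty}\ \operatorname{dist}(\operatorname{Law}y(t),\pi_\beta)=o(1). \tag{D.2}$$

*Proof.* By (C.1), $q(0)\ge2\mu$, so $(\mathrm H_T)$ holds for small $T$. We show that whenever it holds, it holds strictly. We already know that $\gamma\ge2\nu$. Lemma D.1(a) and (C.1) give $q\ge2\mu$.

To bound the integral, start (B.1) from a point $z\in[-B,B]$, keeping its kernels fixed. Lemma D.1(b), with $\varphi=1-x^2$, gives $\|G(t,s)\|_2\le Ce^{-\eta u}$. The Gaussian interpolation formula for covariances then yields
$$|\operatorname{Cov}_z(x(t),x(s))|\le\int_0^t\!\!\int_0^s|K(r,r')|\,\|G(t,r)\|_2\,\|G(s,r')\|_2\,dr'\,dr\le Ce^{-\eta u}.$$
The function $z\mapsto\mathbb E_zx(t)$ is odd, and its derivative is at most $Ce^{-\eta t}$ in absolute value. Integrating over $z\sim\rho$, we obtain $|c(t,s)|\le Ce^{-\eta u}$.

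Together with Lemma B.1(c), this gives $|c|\le e^{-\eta u}$ for $u\ge u_0$, with a smaller $\eta$. That range contributes $o(1)$ to the integral in $(\mathrm H_T)$, uniformly in $T$. By (B.7), the integral is less than $L$. The hypothesis therefore persists by continuity. Since $q\geq\mu$, the clock covers $[0,\infty)$.

For (D.2), take any times $t_k\to\infty$. By Lemma B.3 and a diagonal argument, a subsequence of $y(t_k+\cdot)$ converges to a solution of (B.8) on $\mathbb R$. It has bounded second moments, energy $E_0$, and $\mu\le q\le1-\nu$. After the time change $d\tau=a\,dt$, Lemma C.1 shows that its marginals equal $\pi_\beta$. ∎

### D.2. From approximate to exact relaxation

The reference process is exactly in equilibrium, even though $K$ need not be stationary.

**Lemma D.3.** *For all $s\le t$, we have $y^*(t)\sim\pi_\beta$ and*
$$\mathbb E[(1-x^*(t)^2)\,G^*(t,s)]=\beta\,\mathbb E[x^*(t)x^*(s)].$$

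*Proof.* First suppose that $K(t,s)=\phi(t)\cdot\phi(s)$, with $\phi$ taking values in $\mathbb R^n$. Then (B.2) is equivalent to
$$\dot y^*=\phi\cdot z,\qquad\dot z=-\beta\phi\,x^*,$$
where $z(0)$ is a standard Gaussian vector. This system is divergence-free and conserves $\beta H(y^*)+|z|^2/2$. It therefore preserves $\pi_\beta\otimes\mathcal N(0,I)$. Integrating by parts in $y^*(s)$ at fixed $z(s)$ gives the identity.

For general $K$, truncate its Mercer expansion on $[0,t]$. The kernels and the integrated noises converge, and so do $y^*$ and $G^*$. ∎

*Proof of Theorem 1.* Put
$$\Delta=R-\beta Q,\qquad\delta=y-y^*,$$
so that $M=\beta K+w\Delta$. For fixed $k$, define
$$d=\limsup_{t\to\infty}|\Delta(t,t)|,\qquad D=\limsup_{t\to\infty}\int_0^t|w\Delta|(t,s)\,ds .$$
Both are finite. Since $\Delta(t,t)=1-(1+\beta)q(t)$, (D.2) gives $d=o(1)$. We will show that $d=D=0$ for large $k$.

**Step 1: the defect controls $\delta$.** Subtract (B.2) from (B.1). Let $U$ be the propagator for $F=\beta K$ and for the difference quotient $\varphi=(x-x^*)/(y-y^*)$. Then
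$$\delta(t)=U(t,0)\,\delta(0)-\int_0^tU(t,s)\,h(s)\,ds,\qquad h(s)=\int_0^s(w\Delta)(s,r)\,x(r)\,dr. \tag{D.3}$$
Lemma D.1(b) applies to $U$. Together with the equation for $\dot\delta$, it shows that
$$\bar D(s)=\sup_{t\ge s}\Big(\int_0^t|w\Delta|(t,r)\,dr+\|\delta(t)\|_2+\|\dot\delta(t)\|_2\Big)$$
is bounded and satisfies $\lim_{s\to\infty}\bar D(s)\le CD$.

**Step 2: the diagonal controls the defect.** We have
$$\Delta(t,s)-\Delta(t,t)=\mathbb E\big[(1-x(t)^2)(G(t,s)-1)-\beta\,x(t)(x(s)-x(t))\big].$$
By Lemma D.3, the same expression for the reference process vanishes. We subtract it and estimate the two terms.

Subtracting the equations for $G$ and $G^*$ gives $\|G(t,s)-G^*(t,s)\|_2\le C\bar D(s)\,ue^{Cu}$. With Lemma B.1(a), the first terms therefore differ by at most $C\bar D(s)\,ue^{Cu}$ in expectation. The second terms differ pointwise by at most
$$C|\delta(t)|\,|y(t)-y(s)|+C|\delta(t)-\delta(s)| .$$
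Consequently,
$$|\Delta(t,s)-\Delta(t,t)|\le C\bar D(s)\sqrt u\,e^{Cu}.$$
By $(\mathrm H_T)$, $\int|w|\sqrt u\,e^{Cu}\,ds\le Ck^{-1/4}$, and the part $s<t/2$ vanishes as $t\to\infty$. Hence
$$\limsup_{t\to\infty}\int_0^t|w(t,s)|\,|\Delta(t,s)-\Delta(t,t)|\,ds\le o(1)\,D. \tag{D.4}$$
It follows that $D\le Cd+o(1)D$, so $D\le Cd$. In particular, $\limsup_t\|\delta(t)\|_2\le Cd=o(1)$.

Let $a_\beta$ and $q_\beta$ be the values of $a$ and $q$ under $\pi_\beta$. By Lemma B.1, $\int_0^sw(s,r)\,dr=a(s)/q(s)+o(1)$ for $s\ge1$. Combining this with (D.2), (D.4) and the Hölder bound on $y$ gives
$$\limsup_{s\to\infty}\Big\|h(s)-\frac{a_\beta}{q_\beta}\Delta(s,s)\,x^*(s)\Big\|_2\le o(1)\,d. \tag{D.5}$$

**Step 3: a closed relation.** Let $\mathcal L=\partial_y^2-\beta\tanh(y)\,\partial_y$, which is self-adjoint on $L^2(\pi_\beta)$. A log-concave probability measure satisfies a Poincaré inequality [2], so $-\mathcal L$ has a spectral gap $\lambda>0$. Put
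$$f=\mathcal LH+\lambda H=1-(1+\beta)\tanh^2+\lambda H .$$
The derivatives $f'$ and $f''$ are bounded. *Both processes have energy exactly $E_0$*, so
$$\Delta(t,t)=\mathbb E[f(y(t))-f(y^*(t))]=\mathbb E[f'(y^*(t))\,\delta(t)]+O(\|\delta(t)\|_2^2).$$
Insert (D.3) and (D.5), and use $d^2=o(1)d$. This gives
$$d\le\Big(\limsup_{t\to\infty}\int_0^t|\Pi_k(t,s)|\,ds+o(1)\Big)\,d, \tag{D.6}$$
where
$$\Pi_k(t,s)=-\frac{a_\beta}{q_\beta}\,\mathbb E\big[f'(y^*(t))\,U(t,s)\,x^*(s)\big],\qquad|\Pi_k(t,s)|\le Ce^{-\eta u}.$$

**Step 4: strict contraction.** Choose times $t_k\ge2k$ at which the integral in (D.6) is within $1/k$ of its limsup. Take them so late that $\|\delta\|_2=o(1)$ and $a=a_\beta+o(1)$ on $[t_k-k,t_k]$.

Fix $u>0$. By Lemmas B.3 and D.3, the process $y^*$ on $[t_k-u,t_k]$ converges to the stationary diffusion $Y$ with generator $a_\beta\mathcal L$. By Lemma B.2(b), $U(t_k,t_k-u)$ converges jointly to
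$$\exp\Big(-\beta a_\beta\int_0^u\operatorname{sech}^2Y\Big)=\frac{\partial Y(u)}{\partial Y(0)} .$$
Therefore $\Pi_k(t_k,t_k-u)$ converges to
$$\Pi(u)=-\frac{a_\beta}{q_\beta}\int H'\,\big(e^{a_\beta u\mathcal L}f\big)'\,d\pi_\beta=\frac{a_\beta}{q_\beta}\int_{[\lambda,\infty)}\sigma(\sigma-\lambda)\,e^{-a_\beta u\sigma}\,m(d\sigma),$$
where $m$ is the spectral measure of $H-E_0$ for $-\mathcal L$.

This function is nonnegative. Since $\int\sigma\,dm=\int(H')^2\,d\pi_\beta=q_\beta$, its integral is
$$\int_0^\infty\Pi(u)\,du=\frac1{q_\beta}\int(\sigma-\lambda)\,m(d\sigma)=1-\frac{\lambda\operatorname{Var}_{\pi_\beta}(H)}{q_\beta}<1 .$$
By dominated convergence, the factor in (D.6) is less than $1$ for all large $k$.

For such $k$, we conclude that $d=0$, and hence $\|y(t)-y^*(t)\|_2\to0$. The variable $y^*(t)$ has law $\pi_\beta$ and is independent of $y(0)$. So the law of $(y(0),y(t))$ converges to $\rho\otimes\pi_\beta$. The new clock is an increasing bijection of $[0,\infty)$, so the same holds in the original time. Proposition 1 completes the proof. ∎
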